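\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{coroll}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}

\begin{document}

\title[Sequential MCMC in an inhomogeneous field]{Sequential MCMC for the
mean field Ising model in an inhomogeneous field: particle numbers with and
without resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eberle and Marinelli proved that the infinite particle limit of sequential
MCMC is stable for the mean field Ising model at all temperatures. We
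determine the output of the finite particle system below the critical
temperature when a site dependent field is added. There are $N$ spins, and
each particle attempts Metropolis moves at a polynomial rate of at least
$N^9$. For i.i.d.\ fields with a nondegenerate symmetric unimodal law of
finite variance, $e^{o(\sqrt N)}$ particles do no better than one: they all
end in the wrong phase with an explicit positive limiting probability. With
$e^{a\sqrt N}$ particles the outcome is decided by a first passage of a
Gaussian process, and success need not be monotone in $a$. If resampling is
switched off and importance weights are kept, then
$e^{(\kappa+\epsilon)N^{1/3}}$ particles suffice. The constant $\kappa$ is an
explicit function of the field, and it is sharp whenever a single particle
picks the wrong phase. For suitable arbitrarily weak deterministic fields,
resampling raises the number of particles from quasi-polynomial to stretched
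exponential. The limiting flow is stable in all these cases.
\end{abstract}

\subjclass[2020]{65C05, 65C35, 60J27, 82B44}
\keywords{Sequential Monte Carlo, annealed importance sampling, random field
Curie--Weiss model, local Poincar\'e inequalities, lower bounds.}
\maketitle

Sequential Markov chain Monte Carlo (MCMC) methods \cite{DMDJ} follow a path
$(\mu_t)_{0\le t\le\beta}$ of probability measures with a population of
particles. Metropolis moves equilibrate the particles within each mode, and
resampling transfers mass between the modes. Eberle and Marinelli \cite{EM}
studied the nonlinear flow obtained in the limit of infinitely many particles.
Their main example is the mean field Ising model with $N$ spins, where the
flow is stable at every temperature once the rate of Metropolis moves exceeds
a polynomial in $N$. They remark that a magnetic field causes only a well
controlled additional error. They also suggest the method as an alternative to
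simulated annealing, and describe the version without resampling as often
inefficient.

We ask how far this picture carries over to finite populations when the field
varies from site to site. It turns out to be fragile. The stability estimate
for the flow survives, but an arbitrarily weak field can force the particle
system into the wrong phase unless the population is stretched exponential in
$N$. A polynomial population then has asymptotically the same output as
simulated annealing. The version without resampling, annealed importance
sampling \cite{Neal}, needs superpolynomially fewer particles. For i.i.d.\
fields the logarithms of the two particle numbers are of order $N^{1/2}$ and
$N^{1/3}$. We identify the outcome on both scales, for Metropolis rates that
are at least $N^9$ and obey the upper bounds stated below.

The mechanism is as follows. The logarithmic ratio of the weights of the two
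phases is a function of temperature of size $\sqrt N$, and it may change sign.
The initially disfavoured phase appears just below the critical temperature
with a weight $e^{-\kappa N^{1/3}}$. Independent particles have to overcome
only this factor. Resampling keeps each population proportional to the current
weight of its phase, so a phase dies out as soon as its weight drops below the
inverse of the number of particles.
\smallskip

Error bounds for finite populations were proved in \cite{EM2} and, for
multimodal targets, in \cite{Sch,PJT,MS,LSG,HIS}. Mathews and Schmidler
\cite{MS} obtain polynomial complexity for the mean field Ising model with
moves restricted to the phases. Lee and Santana-Gijzen \cite{LSG} allow
unrestricted moves and give bounds that are polynomial in the inverse of the
smallest mode weight. Part (i) of Theorem~\ref{thm:smc} is a bound of this
kind. It is well known that a mode of small intermediate weight is an
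obstacle: see \cite{Sch} for the asymptotic variance in a tree model, and
\cite{BR,WSH} for torpid mixing of tempering. Schweizer \cite{Sch} also gives
a tree on which resampling gains an exponential factor. The size $\sqrt N$ of
the free energy difference in a random field is classical \cite{APZ,Ku}. To
our knowledge, the description of the output below the range of the upper
bounds, its non-monotonicity, the sharp threshold without resampling, and the
resulting separation for a standard spin system are new.

The proofs use several known devices. We decompose the Gibbs measure into
product measures as in \cite{BB}, deduce local equilibrium from entropy
dissipation as in \cite{LMRRW}, and use the Feynman--Kac martingales of
\cite{DMM}, the time reversal of \cite{Cr}, and the truncation argument of
\cite{CD}.

\section{Setup}

\subsection{The model}

Let $N$ be odd, $S=\{-1,+1\}^N$, $m(\sigma)=\frac1N\sum_i\sigma_i$ and
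$S^\pm=\{\pm m>0\}$. For a field $h=h^{(N)}\in\mathbb R^N$ put
\[
H(\sigma)=c_N-\frac N2\,m(\sigma)^2-\sum_ih_i\sigma_i,\qquad
c_N=\frac N2+\sum_i|h_i|,
\]
so that $H\ge0$. Let $\mu_t\propto e^{-tH}$ and $H_t=H-\mu_t(H)$. The
Metropolis generator $\LL_t$ has rates
$\frac1N\min(1,\mu_t(\sigma')/\mu_t(\sigma))$ for neighbours $\sigma,\sigma'$.
Its Dirichlet form is the following sum over the edges of the hypercube:
\[
\EE_t(f)=\frac1N\sum_{\{\sigma,\sigma'\}}
\min(\mu_t(\sigma),\mu_t(\sigma'))\,(f(\sigma)-f(\sigma'))^2 .
\]
We write $\|\cdot\|$ for the total variation distance, with values in $[0,1]$.

\subsection{The particle systems}

Let $t\mapsto M_t$ be continuous. Throughout the paper we assume
\begin{equation}\label{eq:M}
N^9\le M_t\le\bar M\qquad(0\le t\le\beta),
\end{equation}
where $\bar M$ depends on $N$.

\emph{Sequential MCMC} is the system of \cite[Section 1.3]{EM}. Its $n$
particles start independently from $\mu_0$ and move with generator $M_t\LL_t$.
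In addition, a particle at $\sigma$ jumps at rate $H(\sigma)$ to the position
of a uniformly chosen particle. Let $\eta_t$ be the empirical measure, and let
\[
\gamma_t=\exp\Big(-\int_0^t\eta_s(H_s)\,ds\Big).
\]
The output is $\eta_\beta$. For $n=1$ this is \emph{simulated annealing}.

\emph{Annealed importance sampling} runs $n$ independent copies
$(X^j,\gamma^j)$ of the one-particle system. Its output is
\[
\hat\eta_\beta=\sum_j\gamma^j_\beta\,\delta_{X^j_\beta}\Big/\sum_j\gamma^j_\beta ,
\]
in which the unknown constants $\mu_s(H)$ cancel.

The \emph{error} of the two methods is $\|\E\eta_\beta-\mu_\beta\|$ and
$\|\E\hat\eta_\beta-\mu_\beta\|$ respectively, where the field is held fixed.
A method \emph{succeeds} if its error tends to $0$ as $N\to\infty$, and
\emph{fails} if its error tends to $1$.

\subsection{Assumptions on the field}\label{sec:ass}

Let $\lambda$ be a symmetric unimodal law of finite variance. Thus $\lambda$
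is a mixture of uniform laws on intervals $[-L,L]$, $L\ge0$. Centred Gaussian
laws and $\delta_0$ are examples. Define
\begin{align*}
F_t(x)&=\frac{tx^2}2-\frac1N\sum_i\log\cosh t(x+h_i),\\
\bar F_t(x)&=\frac{tx^2}2-\int\log\cosh t(x+h)\,\lambda(dh).
\end{align*}
Then $\bar F_t'(x)=t(x-G_t(x))$ with $G_t(x)=\int\tanh t(x+h)\,\lambda(dh)$.
For the uniform law on $[-L,L]$ and $x\ge0$,
\[
G_t(x)=\frac1{2L}\int_{|x-L|}^{x+L}\tanh(ty)\,dy,\qquad
G_t'(x)=\frac{\sinh2tL}{L(\cosh2tx+\cosh2tL)} .
\]
By mixing, $G_t$ is odd and strictly concave on $(0,\infty)$, $G_t'''(0)<0$,
$\partial_tG_t'(0)>0$, and $G_t(x)$ is strictly increasing in $t$ for $x>0$.

We fix $\beta$ in the low temperature regime $G_\beta'(0)>1$, and define
$\beta_c\in[1,\beta)$ by $G_{\beta_c}'(0)=1$. The largest solution $m_t$ of
$G_t(x)=x$ is continuous, vanishes for $t\le\beta_c$, and is strictly
increasing afterwards. The critical points of $\bar F_t$ are $0$ and
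$\pm m_t$. They are nondegenerate for $t\ne\beta_c$, and
\[
b:=\bar F_{\beta_c}''''(0)/6>0 .
\]

Our standing assumption is that, for some $k=k_N$ with $\log N\le k\le\sqrt N$,
\begin{equation}\label{eq:R}
R^N:=\frac Nk\,(\bar F-F)\longrightarrow R\qquad\text{in }
C^4\big([\tfrac12,\beta]\times[-2,2]\big).
\end{equation}
Examples are given in Sections \ref{sec:iid} and \ref{sec:imp}. Evaluating
\eqref{eq:R} at $(t,x)=(1,0)$ shows that $\sum|h_i|\le CN$. Hence
$0\le H\le CN$ and $\min\mu_t\ge e^{-CN}$. Here and below $c,C$ are positive
constants that do not depend on $N$, $n$, $M$ or $t$, and $N$ is large. All
results also hold along subsequences of $N$.

The field enters the results through
\[
D(t)=R_t(m_t)-R_t(-m_t),\qquad\theta=\partial_xR_{\beta_c}(0),\qquad
\ell=k^{4/3}N^{-1/3},
\]
where $D=0$ on $[0,\beta_c]$. If $\theta\ne0$, then $D$ has the sign of
$\theta$ just after $\beta_c$. If $k\gg\log N$ and $D(\beta)\ne0$, then
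$\mu_\beta(S^{\sgn D(\beta)})\to1$ by Lemma~\ref{lem:wells} below. In this
case $S^{\sgn D(\beta)}$ is the correct phase.

\section{Main results}

\subsection{Stability of the flow}

For an initial law $\nu_0$, let $\nu_t$ solve
$\partial_t\nu_t=M_t\nu_t\LL_t-H\nu_t+\nu_t(H)\nu_t$, and put
$\varepsilon_t=\var_{\mu_t}(\nu_t/\mu_t)$. For $h=0$ and $\varepsilon_0\le1$,
Theorem 14 of \cite{EM} states that $\varepsilon_t\le e^2\varepsilon_0$ if
$M_t\ge\frac94N^3+\frac98\beta N^4$. Under \eqref{eq:M}, an estimate of this
type does not see the field at all.

\begin{prop}\label{prop:flow}
For large $N$ and every $\nu_0$, one has
$\sup_{t\le\beta}\varepsilon_t\le\varepsilon_0$.
\end{prop}

All proofs are in Section \ref{sec:proofs}.

\subsection{The outcome with resampling}

An \emph{excursion} of $D$ is a connected component of $\{D\ne0\}$ in
$[0,\beta]$. For $0<a<\max|D|$, let $\omega(a)$ be the sign of $D$ at the
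first time when $|D|=a$. We call $a$ \emph{regular} if $|D|$ exceeds $a$
during the excursion containing that time. This excludes at most countably
many values. If $\theta\ne0$, we set $\omega(0)=\sgn\theta$.

\begin{thm}\label{thm:smc}
(i) There is a constant $C$ with the following property. If
$\log n\ge(\max|D|+\epsilon)k+C\log N$ for some $\epsilon>0$, then
$\eta_\beta(f_N)-\mu_\beta(f_N)\to0$ in probability for all uniformly bounded
functions $f_N$. In particular, sequential MCMC succeeds.

(ii) Let $k\gg\log N$, $\log\bar M=o(N)$ and $k^{-1}\log n\to a<\max|D|$. If
$a>0$, assume that $a$ is regular. If $a=0$, assume that $\theta\ne0$ and
$\ell\gg\log N$. Then
\[
\P\big[\eta_\beta(S^{\omega(a)})=1\big]\to1\qquad\text{and}\qquad
\big\|\E\eta_\beta-\mu_\beta(\,\cdot\,|S^{\omega(a)})\big\|\to0 .
\]
Hence, if $D(\beta)\neq0$, sequential MCMC succeeds when
$\omega(a)=\sgn D(\beta)$ and fails otherwise.
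\end{thm}

\begin{rmk}
The case $a=0$ includes $n=1$. Under its assumptions, all populations of size
$e^{o(k)}$ therefore have asymptotically the same output law as simulated
annealing. Raising the number of Metropolis moves to any subexponential value
does not change this.
\end{rmk}

\subsection{The outcome without resampling}

\begin{thm}\label{thm:ais}
Let $\theta\ne0$ and $\log\bar M=o(\ell)$, and put
\[
\kappa=\frac{27\,b}4\Big(\frac{|\theta|}{2b}\Big)^{4/3}.
\]

(i) If $\liminf\ell^{-1}\log n>\kappa$, then
$\hat\eta_\beta(f_N)-\mu_\beta(f_N)\to0$ in probability for all uniformly
bounded $f_N$. In particular, annealed importance sampling succeeds.

(ii) If $\limsup\ell^{-1}\log n<\kappa$, then all $n$ chains end in
$S^{\sgn\theta}$ with probability tending to one. In particular, the method
fails if $\theta D(\beta)<0$.
\end{thm}

Note that the assumption on $\bar M$ implies $\ell\gg\log N$, and that
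$\ell/k\to0$. The sufficient number of particles in (i) does not depend on how
small the weight of a phase becomes after the critical window.

\subsection{Example 1: Independent random fields}\label{sec:iid}

Let the $h_i$ be i.i.d.\ with law $\lambda\ne\delta_0$, and let $n$ and $M$ be
nonrandom. Then \eqref{eq:R} holds in distribution with $k=\sqrt N$ and
$\ell=N^{1/3}$. The pair $(\theta,D)$ is centred Gaussian, with the
covariances under $\lambda$ of the functions
\[
\beta_c\tanh(\beta_ch)\qquad\text{and}\qquad
\psi_t(h)=\log\frac{\cosh t(m_t+h)}{\cosh t(m_t-h)} .
\]
The errors are now random variables, since they depend on the field.

\begin{coroll}\label{cor:iid}
Let $\log\bar M=o(N)$.

(i) If $\log n=o(\sqrt N)$, then the error of sequential MCMC converges in law
to a Bernoulli variable with mean
\[
\frac1\pi\arccos\varrho\ \in\ \big(0,\tfrac12\big),
\]
where $\varrho$ is the correlation of $\tanh(\beta_ch)$ and $\psi_\beta(h)$
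under $\lambda$.

(ii) Let $0<a_1<\dots<a_p$. The vector of errors of sequential MCMC with
$\lceil e^{a_j\sqrt N}\rceil$ particles, $1\le j\le p$, converges in law. The
limit takes values in $\{0,1\}^p$, and each of the $2^p$ patterns has positive
probability.

(iii) Let $\log\bar M=o(N^{1/3})$. If $\log n\gg N^{1/3}$, then the error of
annealed importance sampling tends to $0$ in probability. If
$\log n=O(N^{1/3})$, then it exceeds $\frac12$ with probability bounded away
from zero.
\end{coroll}

\begin{rmk}
By (ii), a population that succeeds can be made to fail by enlarging it. The
failure probability in (i) tends to zero if the field is scaled down to zero.
In the next example failure is certain, however weak the field is.
\end{rmk}

\subsection{Example 2: Sparse impurities}\label{sec:imp}

Let $\lambda=\delta_0$, so that $\beta_c=1$ and $b=\frac13$. Fix real numbers
$z_1,\dots,z_p$ and positive numbers $\alpha_1,\dots,\alpha_p$. Put the field
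$z_j$ on $\lfloor\alpha_jk\rfloor$ sites, and the field $0$ on all other
sites. This perturbs the model of \cite{EM} on $O(k)$ sites. Assumption
\eqref{eq:R} holds, and
\[
\theta=\sum_j\alpha_j\tanh z_j,\qquad D(t)=\sum_j\alpha_j\psi_t(z_j).
\]

\begin{coroll}\label{cor:imp}
Let $\beta>1$ and $\epsilon>0$, and let $\bar M$ be polynomial in $N$.

(i) If $k=\log N$, then for any $(z_j,\alpha_j)$ sequential MCMC succeeds with
polynomially many particles.

(ii) Let $\log N\ll k\le\sqrt N$, and prescribe success or failure for each of
finitely many values $a>0$. There are $(z_j,\alpha_j)$ with $|z_j|<\epsilon$
for which sequential MCMC with $\lceil e^{ak}\rceil$ particles behaves as
prescribed.

(iii) Let $k=N^{1/4}\log N$. There are $(z_j,\alpha_j)_{j=1,2}$ with
$|z_j|<\epsilon$, and $c,C>0$, such that sequential MCMC fails whenever
\[
n\le\exp\big(cN^{1/4}\log N\big),
\]
while annealed importance sampling succeeds whenever
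\[
n\ge\exp\big(C(\log N)^{4/3}\big).
\]
\end{coroll}

\subsection{Extensions and limitations}

For $a=0$, the proof of Theorem \ref{thm:smc}(ii) uses only two properties of
the resampling rule: particles jump to occupied positions, and the drift of
$\eta_t$ is given by \eqref{eq:drift} below. That case therefore holds for
every continuous time resampling rule with bounded rates and these two
properties, however small its variance.

We make no claim about resampling that is triggered by a criterion on
accumulated weights, about other interpolations, or about rates $M_t<N^9$. The
exponent $9$ has not been optimized. The model itself is easy to simulate from
the representation \eqref{eq:mix}, so the lower bounds concern the algorithms
only.

\section{Proofs}\label{sec:proofs}

Estimates that are uniform in $t$ will be checked along convergent sequences
$t=t_N$. We write ``whp'' for ``with probability tending to one''.

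\subsection{Decomposition into wells}

Let $t>0$. Given $\sigma\sim\mu_t$, let $x$ be Gaussian with mean $m(\sigma)$
and variance $1/(tN)$. Then $x$ has density $\rho_t\propto e^{-NF_t}$. Given
$x$, the spins have the product law
$\pi_{t,x}\propto\exp(t\sum_i(x+h_i)\sigma_i)$. Thus
\begin{equation}\label{eq:mix}
\mu_t=\int\pi_{t,x}\,\rho_t(x)\,dx .
\end{equation}

All critical points of $F_t$ lie in $(-1,1)$, and $|F_t'(x)|\ge t|x|/2$ for
$|x|\ge2$. For $t<1$ the function $F_t$ is strictly convex. If
$t_N\to t\ge\frac12$ with $t\ne\beta_c$, then by \eqref{eq:R} the critical
points are small perturbations of those of $\bar F_t$. If $t_N\to\beta_c$,
they all tend to $0$. There are then at most three of them, because
$F_{t_N}''''>0$ near $0$. So $F_t$ has one or two local minima.

If there are two, we call them $x_t^-<x_t^+$. We cut $\mathbb R$ at the local
maximum $x_t$ into two \emph{wells} $J_t^\pm$, and put
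\[
w_t^\pm=\rho_t(J_t^\pm),\quad
\mu_t^\pm=\frac1{w_t^\pm}\int_{J_t^\pm}\pi_{t,x}\rho_t(x)\,dx,\quad
\chi_t^\pm=\frac{w_t^\pm\mu_t^\pm}{\mu_t},\quad
e_t^\pm=\mu_t^\pm(H_t).
\]
If there is one, we put $J_t^+=\mathbb R$, $w_t^-=0$ and $\chi_t^-=0$, and
omit all terms involving $\mu_t^-$. In both cases let
\[
\Pi_tf=\sum_\pm\chi_t^\pm\,\mu_t^\pm(f).
\]

On a well $J$ with minimum point $x^*$, the function $F_t$ is monotone on each
side of $x^*$, and $J$ contains a half-line starting at $x^*$. Hence
\begin{equation}\label{eq:laplace}
\log\int_Je^{-NF_t}=-NF_t(x^*)+O(\log N)\qquad(t\ge\tfrac12).
\end{equation}
For $t\ge\frac12$ and $|x|\le2$, the first derivatives of \eqref{eq:R} give
$\pi_{t,x}(m)=G_t(x)+O(k/N)$ and
\begin{equation}\label{eq:energy}
\pi_{t,x}(H)=c_N+N\bar e_t(x)+O(k).
\end{equation}
Here $\bar e_t(x)=-\frac12G_t(x)^2-\int h\tanh t(x+h)\,\lambda(dh)$ is smooth
and even.

\begin{lem}\label{lem:wells}
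(i) Uniformly over all $t\le\beta$ with two wells,
\[
\log w_t^\pm=k\min(0,\pm D(t))+o(k)+O(\log N).
\]
(ii) Fix $t_0>\beta_c$. Uniformly in $t\in[t_0,\beta]$ there are two wells,
$e_t^\pm=o(N)$, $\mu_t(S^\pm)/w_t^\pm\to1$, and
\[
\mu_t(|m|=1/N)\le e^{-cN},\qquad
\|\mu_t^\pm-\mu_t(\,\cdot\,|S^\pm)\|\le e^{-cN}.
\]
\end{lem}

\begin{proof}
(i) We have $x_t^\pm=\pm m_t+o(1)$ uniformly. At $y=|x_t^\pm|$, \eqref{eq:R}
gives $|\bar F_t'(y)|\le Ck/N$ and $\bar F_t''(y)\ge-Ck/N$. The function
$\bar F_t''$ increases on $[0,\infty)$. So $0\le\bar F_t'\le Ck/N$ on
$[m_t,y]$ if $y\ge m_t$, and $-Ck/N\le\bar F_t'\le0$ on $[y,m_t]$ otherwise.
It follows that
\[
NF_t(x_t^\pm)=N\bar F_t(m_t)-kR_t(\pm m_t)+o(k).
\]
Now use \eqref{eq:laplace}.

(ii) Under $\rho_t(\,\cdot\,|J_t^\pm)$, the complement of any fixed
neighbourhood of $\pm m_t$ has exponentially small probability. By
\eqref{eq:energy} and the symmetry of $\bar e_t$, this gives $e_t^\pm=o(N)$.
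With Hoeffding's inequality for $\pi_{t,x}$ it also gives
$\mu_t^\pm(\pm m\le m_t/2)\le e^{-cN}$. The other assertions follow, since
$w_t^\pm\ge e^{-o(N)}$ by (i).
\end{proof}

\begin{lem}\label{lem:poin}
For all $t\in(0,\beta]$ and $f:S\to\mathbb R$,
\[
\sum_\pm w_t^\pm\var_{\mu_t^\pm}(f)\le CN^2\,\EE_t(f).
\]
\end{lem}

\begin{proof}
Let $J$ be a well with minimum point $x^*$, and let $y\in J$, $y>x^*$. The
density $\rho_t$ decreases on $J\cap[y,\infty)$, and $x-x^*\le3F_t'(x)/t$ for
$x\ge2$. Therefore
\[
\int_{J\cap[y,\infty)}(x-x^*)\rho_t(x)\,dx\le\Big(5+\frac3{tN}\Big)\rho_t(y),
\]
and similarly to the left of $x^*$. Put $\phi(x)=\pi_{t,x}(f)$. By the
Cauchy--Schwarz inequality and Fubini's theorem,
\[
\int_J(\phi-\phi(x^*))^2\rho_t\le\Big(5+\frac3{tN}\Big)\int_J\phi'^2\rho_t .
\]
Moreover $\phi'^2=t^2\cov_{\pi_{t,x}}(f,Nm)^2\le t^2N\var_{\pi_{t,x}}(f)$. By
the law of total variance, the sum in the lemma is at most
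$CN\int\var_{\pi_{t,x}}(f)\rho_t(x)\,dx$. For a product measure $\pi$, the
Efron--Stein inequality gives
\[
\var_\pi(f)\le\sum_{\{\sigma,\sigma'\}}
\min(\pi(\sigma),\pi(\sigma'))(f(\sigma)-f(\sigma'))^2 .
\]
By \eqref{eq:mix} and concavity of the minimum, the last integral is at most
$N\EE_t(f)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:flow}}

By \cite[Theorem 1]{EM}, the density $g_t=\nu_t/\mu_t$ satisfies
$\partial_tg_t=M_t\LL_tg_t+\nu_t(H_t)g_t$, and
\[
\tfrac12\dot\varepsilon_t=-M_t\EE_t(g_t)-\tfrac12\mu_t(H_t(g_t-1)^2)
+\nu_t(H_t)\varepsilon_t .
\]
For $t\le\frac12$ there is one well, so Lemma \ref{lem:poin} gives
$\varepsilon_t\le e^{-cN^7t}\varepsilon_0$. Since $\varepsilon_0\le2^N$ and
$\min\mu_{1/2}\ge e^{-CN}$, we get
$\delta:=\max|g_{1/2}-1|\le\frac14\min(1,\sqrt{\varepsilon_0})$. By the maximum
principle, $\max g_t/\min g_t$ does not increase after time $\frac12$. As
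$\mu_t(g_t)=1$, this yields $\max|g_t-1|\le4\delta\le\sqrt{\varepsilon_0}$ for
$t\ge\frac12$.\hfill$\square$

\subsection{Local equilibrium of the particle system}

The drift of $\eta_t(f)$ is
\begin{equation}\label{eq:drift}
M_t\,\eta_t(\LL_tf)+\eta_t(H)\eta_t(f)-\eta_t(Hf).
\end{equation}
Let $q_{s,t}$ be the Feynman--Kac propagator of $M_t\LL_t-H_t$. It is a
nonnegative kernel with $q_{t,t}=I$,
$-\partial_sq_{s,t}=(M_s\LL_s-H_s)q_{s,t}$ and $\mu_sq_{s,t}=\mu_t$. By
\eqref{eq:drift}, $s\mapsto\gamma_s\eta_s(q_{s,t}f)$ is a martingale. In
particular,
\begin{equation}\label{eq:unbiased}
\E[\gamma_t\,\eta_t(f)]=\mu_t(f).
\end{equation}
So a set of small $\mu_t$-measure is empty of particles unless $\gamma_t$ is
small. The next lemma controls $\gamma_t$, uniformly in $n\ge1$.

\begin{lem}\label{lem:avg}
(i) Let $s<s'\le\min(s+N^{-3},\beta)$. For $t\geq s$ let $\nu_t$ be the
conditional expectation of $\eta_t$ given the past at time $s$. Then
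\[
\int_s^{s'}\|\nu_t-\nu_t\Pi_t\|\,dt\le CN^{-9/2}.
\]
(ii) With probability at least $1-e^{-c\sqrt N}$,
\begin{equation}\label{eq:avg}
\Big|\log\frac{\gamma_{s'}}{\gamma_s}+\int_s^{s'}\eta_t(\Pi_tH_t)\,dt\Big|
\le N^{-1/4}\qquad\text{for all }0\le s\le s'\le\beta .
\end{equation}
\end{lem}

\begin{proof}
(i) By \eqref{eq:drift},
\begin{equation}\label{eq:marg}
\partial_t\nu_t=M_t\nu_t\LL_t+\Sigma_t,\qquad
|\Sigma_t(\sigma)|\le CN\nu_t(\sigma).
\end{equation}
The density $g_t=\nu_t/\mu_t$ is positive for $t>s$, and
$0\le\nu_t(\log g_t)\le\nu_t(|\log g_t|)\le CN$. Using
$(u-v)\log(u/v)\ge4(\sqrt u-\sqrt v)^2$, we obtain
\[
\frac d{dt}\,\nu_t(\log g_t)=(\partial_t\nu_t)(\log g_t)+\nu_t(H_t)
\le-4M_t\EE_t(\sqrt{g_t})+CN^2 .
\]
Hence $\int_s^{s'}\EE_t(\sqrt{g_t})\,dt\le CN^{-8}$. For a probability measure
$\pi$ and $|f|\le1$, factorizing $g-\pi(\sqrt g)^2$ shows that
$|\cov_\pi(g,f)|\le4(\pi(g)\var_\pi(\sqrt g))^{1/2}$. By the Cauchy--Schwarz
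inequality and Lemma \ref{lem:poin},
\[
|\nu_t(f-\Pi_tf)|=\Big|\sum_\pm w_t^\pm\cov_{\mu_t^\pm}(g_t,f)\Big|
\le CN\,\EE_t(\sqrt{g_t})^{1/2}.
\]
The integral of the right side is at most $CN(N^{-3}N^{-8})^{1/2}$.

(ii) Divide $[0,\beta]$ into $O(N^3)$ intervals of length at most $N^{-3}$.
The integral of $\eta_t(H_t-\Pi_tH_t)$ over any part of such an interval is
$O(N^{-2})$. By (i), the integral over a whole interval has conditional mean
$O(N^{-7/2})$. These means add up to $O(N^{-1/2})$. By the maximal form of
Azuma's inequality, the centred partial sums stay below $N^{-1/4}/4$ in
modulus, except with probability $2\exp(-cN^{-1/2}/N^{-1})$.
\end{proof}

\subsection{The critical window}

In this subsection $\theta>0$ and $\ell\gg\log N$. Put $r=(k/N)^{1/3}$, so
that $\ell=Nr^4=kr$ and $r\ge N^{-1/3}$. Let $\tau=c_0(t-\beta_c)$, where
$c_0=-\partial_t\bar F_t''(0)|_{t=\beta_c}>0$. Put
$u_*=3b(\theta/2b)^{2/3}$. For fixed $\epsilon\in(0,1)$, let $t_\pm$ be the
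times at which $\tau=(u_*\pm\epsilon)r^2$.

\begin{lem}\label{lem:crit}
The following hold for large $N$, with $C$ independent of $\epsilon$.

(i) If $t_N\to\beta_c$, then $w_{t_N}^-\le e^{-\kappa\ell/2}$.

(ii) For $t\le t_-$ there is one well. For $t\in[t_-,t_+]$ one has
$|\Pi_tH_t|\le CNr^2$. Moreover,
$|\log w_{t_+}^-+\kappa\ell|\le C\epsilon\ell$.

(iii) For $t\in[t_+,\beta]$ there are two wells, and $|\dot x_t|\le N$. The
quantity $p_t=\sup\{\rho_t(x):|x-x_t|\le3N^{-2/5}\}$ satisfies
\[
p_t\le e^{-\kappa\ell}w_t^+,\qquad
p_t\le e^{-c(\epsilon)\ell}\min(w_t^+,w_t^-),\qquad c(\epsilon)>0 .
\]
\end{lem}

\begin{proof}
Suppose first that $t_N\to\beta_c$. For $0\le x\le2$ we have
$F_t'(x)\ge cx^3-C|\tau|x-Cr^3$, and symmetrically for negative $x$. So all
critical points are $O(\max(r,|\tau|^{1/2}))$. Passing to a subsequence, we
distinguish two cases.

\emph{Case 1: $\tau/r^2\to u\in\mathbb R$.} By Taylor's formula and
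\eqref{eq:R},
\[
r^{-4}\big(F_t(ry)-F_t(0)\big)\longrightarrow
V_u(y)=\frac b4y^4-\frac u2y^2-\theta y
\]
in $C^2$ on compact sets. For $u<u_*$, $V_u$ has a single critical point,
which is nondegenerate. For $u\ge u_*$ its critical points are
$y_-\le y_0<0<y_+$, with $y_-+y_0+y_+=0$. They are nondegenerate, except that
$y_-=y_0$ when $u=u_*$. At $u=u_*$ we have $y_0=-(\theta/2b)^{1/3}$ and
$y_+=-2y_0$, whence
\[
V_{u_*}(y_0)-V_{u_*}(y_+)=\tfrac34by_0^4+6by_0^4=\kappa .
\]
For $y=y_-$ or $y=y_0$, the $u$-derivative of $V_u(y)-V_u(y_+)$ is
$(y_+^2-y^2)/2>0$. Both differences thus exceed $\kappa$ for $u>u_*$, and
they are at most $\kappa+C\epsilon$ for $u=u_*+\epsilon$. Also
$V_u(y_0)>V_u(y_-)$ for $u>u_*$.

If $F_t$ has two wells, then $u\ge u_*$ and
$(x_t^-,x_t,x_t^+)/r\to(y_-,y_0,y_+)$. Since $N^{-2/5}\ll r$ and
$\log N\ll\ell$, the assertions on $w_t^-$ and $p_t$ follow from
\eqref{eq:laplace}. For $|u-u_*|\le1$ and a large constant $K$, the
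conditional law of $x$ in either well gives mass at most $N^{-2}$ to
$\{|x|>Kr\}$. As $\bar e_t(x)-\bar e_t(0)=O(x^2)$, \eqref{eq:energy} gives
$e_t^\pm=O(Nr^2+k)=O(Nr^2)$.

\emph{Case 2: $|\tau|/r^2\to\infty$.} Rescaling by $|\tau|^{1/2}$ instead of
$r$, we obtain the limit $\frac b4y^4-\frac12\sgn(\tau)y^2$. For $\tau<0$
there is one well. For $\tau>0$ there are two, and both have depth of order
$N\tau^2\gg\ell$ for the function $NF_t$. This gives the bounds on $p_t$.
Since $\bar F_t$ is even and $r\ll|x_t^-|\to0$,
\[
N\big(F_t(x_t^-)-F_t(-x_t^-)\big)=k\big(R^N_t(|x_t^-|)-R^N_t(-|x_t^-|)\big)
\ge\theta k|x_t^-|\gg\ell ,
\]
which gives (i).

If instead $t_N\to t<\beta_c$, there is one well. If $t_N\to t>\beta_c$, there
are two, with depths of order $N$. Finally, in all cases with $t\ge t_+$ we
have $|F_t''(x_t)|\ge c(\epsilon)r^2$. The implicit function theorem gives
$|\dot x_t|=O(r^{-2})=o(N)$.
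\end{proof}

\subsection{Proof of Theorem \ref{thm:smc}}

\emph{Step 1: A variance bound.} Fix $t_1\le\beta$, and let $W$ be the
supremum of the inverse weights of all wells at times $t\le t_1$. We claim
that, if $n\gg N^2W$, then
\begin{equation}\label{eq:step1}
\gamma_{t_1}\eta_{t_1}(f)-\mu_{t_1}(f)\to0\quad\text{in probability, uniformly
in }0\le f\le1 .
\end{equation}
For $s\le t\le t_1$ put $f_s=q_{s,t}f\ge0$ and $\phi(s)=\mu_s(f_s^2)$. Since
$\mu_s(f_s)\le1$, Lemma \ref{lem:poin} gives $\phi(s)\le CN^2\EE_s(f_s)+W$.
Moreover,
\[
\phi'(s)=2M_s\EE_s(f_s)+\mu_s(H_sf_s^2)\ge2M_s\EE_s(f_s)-CN\phi(s).
\]
Thus $\phi'>0$ wherever $\phi\ge2W$. As $\phi(t)\le1$, we conclude that
$\phi\le2W$ on $[0,t]$, and then that $\int_0^tM_s\EE_s(f_s)\,ds\le CNW$.

The martingale $\gamma_s\eta_s(f_s)$ has mean $\mu_t(f)$ and initial variance
at most $2W/n$. Its predictable quadratic variation grows at rate at most
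\[
\frac{\gamma_s^2}n\,\eta_s\big(M_s\Gamma_s+CNf_s^2\big),\qquad
\Gamma_s(\sigma)=\sum_{\sigma'}\LL_s(\sigma,\sigma')
(f_s(\sigma')-f_s(\sigma))^2 .
\]
Stop it at $T=\inf\{s:\gamma_s\ge2\}$. Before $T$ we have
$\gamma_s^2\le2\gamma_s$, and $\mu_s(\Gamma_s)=2\EE_s(f_s)$. So
\eqref{eq:unbiased} and Chebyshev's inequality yield
\[
\P\big[\,|\gamma_t\eta_t(f)-\mu_t(f)|>\delta,\ T\ge t\,\big]
\le\frac{CNW}{n\delta^2}.
\]
Apply this with $f=1$ and $\delta=\frac12$ on a grid of $O(N)$ times, so fine
that $\gamma$ changes by a factor less than $\frac43$ on each grid interval.
This gives $\P[T\le t_1]\le CN^2W/n$, and \eqref{eq:step1} follows.

By Lemma \ref{lem:wells}(i),
$\log W\le k\max_{[0,t_1]}|D|+o(k)+O(\log N)$. Taking $t_1=\beta$ proves
part (i).
\smallskip

We turn to (ii). After reversing the signs of all spins and fields if
necessary, we may assume $\omega(a)=+$. There are fixed times $t_1<t_2<\beta$
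such that
\begin{equation}\label{eq:times}
\gamma_{t_1}\to1\text{ in probability},\qquad
w_t^-\le N^{-3}\text{ on }(t_1,t_2],\qquad D(t_2)>a .
\end{equation}
Indeed, for $a>0$ take both times in the excursion in which $|D|$ first
reaches $a$. Choose $t_1$ before the hitting time, and $t_2$ with $D(t_2)>a$.
Then \eqref{eq:times} follows from Step 1 and Lemma \ref{lem:wells}(i). For
$a=0$ take $t_1=0$, and $t_2>\beta_c$ such that $D>0$ on $(\beta_c,t_2]$. Then
\eqref{eq:times} follows from Lemmas \ref{lem:wells}(i) and \ref{lem:crit}(i).
\smallskip

\emph{Step 2: Extinction.} Since $\sum_\pm w_t^\pm e_t^\pm=0$, we have on
$(t_1,t_2]$
\[
|\eta_t(\Pi_tH_t)|\le CN^{-2}+CN\eta_t(\chi_t^-).
\]
By \eqref{eq:unbiased}, $\E[\gamma_t\eta_t(\chi_t^-)]=w_t^-\le N^{-3}$. So whp
\[
\int_{t_1}^{t_2}\gamma_t\eta_t(\chi_t^-)\,dt\le N^{-2}.
\]
Suppose that this bound and \eqref{eq:avg} hold, and that
$\gamma_{t_1}\ge\frac34$. As long as $\gamma$ stays above $\frac12$ and
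$t\le t_2$, we get $|\log(\gamma_t/\gamma_{t_1})|\le N^{-1/4}+C/N$. By
continuity, $\gamma$ does not reach $\frac12$ on $[t_1,t_2]$. Hence
$\gamma_{t_2}\to1$ in probability. By \eqref{eq:unbiased} and
Lemma~\ref{lem:wells},
\[
\P\big[\eta_{t_2}(S^-)>0,\ \gamma_{t_2}\ge\tfrac12\big]\le2n\,\mu_{t_2}(S^-)
=e^{k(a-D(t_2)+o(1))}\to0 .
\]

\emph{Step 3: No return.} On $[t_2,\beta]$ we have $e_t^\pm=o(N)$ and
$\mu_t(|m|=1/N)\le e^{-cN}$. By \eqref{eq:avg}, whp $\gamma_t\ge e^{-cN/2}$ on
this whole interval. Metropolis jumps between $S^+$ and $S^-$ occur at rate at
most $n\bar M\eta_t(|m|=1/N)$. By \eqref{eq:unbiased}, the expected number of
such jumps at times $t\in[t_2,\beta]$ with $\gamma_t\ge e^{-cN/2}$ is at most
\[
\beta\,n\bar M\,e^{cN/2}e^{-cN}\to0 .
\]
Resampling cannot populate an empty set. So whp all particles stay in $S^+$
throughout $[t_2,\beta]$.
\smallskip

\emph{Step 4: The law inside the phase.} Let $\nu_t=\E\eta_t$ and
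$\tilde\mu_t=\mu_t(\,\cdot\,|S^+)$. By Lemma \ref{lem:avg}(i) and convexity,
there is $s\in[\beta-N^{-3},\beta]$ with $\|\nu_s-\nu_s\Pi_s\|\le CN^{-3/2}$.
The measure $\nu_s\Pi_s$ is a mixture of $\mu_s^+$ and $\mu_s^-$, and
$\nu_s(S^-)\to0$ by Step 3. Lemma \ref{lem:wells}(ii) therefore gives
$\|\nu_s-\tilde\mu_s\|\to0$.

By \eqref{eq:marg}, $\nu_t$ solves the forward equation of $M_t\LL_t$ up to a
term of total variation $O(N)$. So does $\tilde\mu_t$: its derivative has
total variation $O(N)$, and $M_t\tilde\mu_t\LL_t$ has total variation at most
$\bar M\mu_t(|m|=1/N)/\mu_t(S^+)\to0$. Markov kernels contract total
variation. Hence
$\|\nu_\beta-\tilde\mu_\beta\|\le\|\nu_s-\tilde\mu_s\|+CN^{-2}\to0$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:ais}}

We may assume $\theta>0$. Consider one chain $X$ with weight $\gamma$, and let
$\Q=\gamma_\beta\P$. By detailed balance, the kernel
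\[
K_{t,s}(\sigma',\sigma)=\mu_s(\sigma)\,q_{s,t}(\sigma,\sigma')/\mu_t(\sigma')
\]
solves $\partial_tK_{t,s}=M_t\LL_tK_{t,s}$ with $K_{s,s}=I$. By the
Feynman--Kac formula, it follows that under $\Q$ the reversed process
$(X_{\beta-t})$ is a Markov chain with generator $M_{\beta-t}\LL_{\beta-t}$.
The proof of Lemma \ref{lem:avg} applies to this chain, with $\Sigma=0$ and
with the opposite sign of the term $\nu_t(H_t)$. So \eqref{eq:avg} holds with
probability at least $1-e^{-c\sqrt N}$ under both $\P$ and $\Q$.

Fix $\epsilon\in(0,1)$ and use the notation of Lemma \ref{lem:crit}. Choose a
grid in $[t_+,\beta]$ that contains the endpoints, has mesh at most
$1/\bar M$, and has $e^{o(\ell)}$ points. Let $\mathcal G$ be the event that
\eqref{eq:avg} holds and that $X$ makes at most $\sqrt N$ jumps in each grid
interval. Each jump count is dominated by a Poisson variable of mean $1$, and
$\ell\le N^{1/3}$. Hence
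$\P[\mathcal G^c]+\Q[\mathcal G^c]\le e^{-c\sqrt N}$.

When there is one well, $\Pi_tH_t=0$. So by Lemma \ref{lem:crit}(ii),
\begin{equation}\label{eq:start}
|\log\gamma_{t_+}|\le C\epsilon\ell\qquad\text{on }\mathcal G .
\end{equation}
For $t\ge t_+$ put
\[
Y_t=m(X_t)-x_t,\qquad B_t=\{\sigma:|m(\sigma)-x_t|\le2N^{-2/5}\}.
\]
On $\mathcal G$, $Y$ varies by less than $N^{-2/5}$ in each grid interval.
Given $\sigma\in B_t$, the variable $x$ is within $3N^{-2/5}$ of $x_t$ with
probability at least $\frac12$. Hence $\mu_t(B_t)\le p_t$.

With $\Phi$ the standard normal distribution function, we have
$\chi_t^\pm=\Phi(\pm\sqrt{tN}(m-x_t))$. Since $|\dot x_t|\le N$, this implies
$|\mu_t(\partial_t\chi_t^\pm)|\le CN\rho_t(x_t)$. Differentiating
$w_t^\pm=\mu_t(\chi_t^\pm)$, we obtain
\[
\Big|e_t^\pm+\frac d{dt}\log w_t^\pm\Big|\le\frac{CNp_t}{w_t^\pm}=o(1).
\]
If $\pm Y_t\ge N^{-2/5}$, then $\chi_t^\mp(X_t)\le e^{-cN^{1/5}}$, and so
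$\Pi_tH_t(X_t)=e_t^\pm+o(1)$. Together with \eqref{eq:avg}, this shows that on
$\mathcal G$, for $t_+\le s\le s'\le\beta$,
\begin{equation}\label{eq:ratio}
\pm Y\ge N^{-2/5}\text{ on }[s,s']\quad\Longrightarrow\quad
\frac{\gamma_{s'}}{\gamma_s}=(1+o(1))\,\frac{w_{s'}^\pm}{w_s^\pm}.
\end{equation}

\emph{Proof of (ii).} Since $\bar F_\beta''(0)\neq0$, we have
$x_\beta=O(k/N)$. Thus $X_\beta\in S^-$ implies $Y_\beta\le2N^{-2/5}$. Let $T$
be the first grid time with $Y_T\le2N^{-2/5}$. We have $\chi_t^-\ge\frac12$ on
$\{m\le x_t\}$. So \eqref{eq:unbiased}, \eqref{eq:start} and Lemma
\ref{lem:crit} give
\[
\P[\mathcal G,\,T=t_+]\le e^{C\epsilon\ell}\,(2w_{t_+}^-+p_{t_+})
\le e^{-(\kappa-C\epsilon)\ell}.
\]
If $\mathcal G$ holds and $T=s>t_+$, then $X_s\in B_s$ and $Y\ge N^{-2/5}$ on
$[t_+,s]$. By \eqref{eq:start} and \eqref{eq:ratio},
$\gamma_s\ge\frac12e^{-C\epsilon\ell}w_s^+$. Using \eqref{eq:unbiased} again,
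\[
\P[\mathcal G,\,T=s]\le2e^{C\epsilon\ell}p_s/w_s^+
\le2e^{-(\kappa-C\epsilon)\ell}.
\]
Sum over the grid. As $\epsilon$ is arbitrary, we get
$\P[X_\beta\in S^-]\le e^{-(\kappa-o(1))\ell}$. A union bound over the $n$
chains proves (ii).
\smallskip

\emph{Proof of (i).} Suppose that $\mathcal G$ holds and that $s$ is the last
grid time with $X_s\in B_s$. Then either $s=\beta$ or \eqref{eq:ratio} applies
on $[s,\beta]$. In both cases
$\gamma_\beta/\gamma_s\le A_s:=2/\min(w_s^+,w_s^-)$. By \eqref{eq:unbiased},
\[
\Q[X_s\in B_s,\ \gamma_\beta/\gamma_s\le A_s]
\le A_s\,\E[\gamma_s1_{B_s}(X_s)]\le A_sp_s\le2e^{-c(\epsilon)\ell}.
\]
Summing over the grid, we see that with $\Q$-probability tending to one there
is no such time. Then \eqref{eq:ratio} applies on $[t_+,\beta]$. With
\eqref{eq:start} and Lemma \ref{lem:crit}(ii) we conclude that
\[
\Q[\gamma_\beta>A]\to0,\qquad A=e^{(\kappa+C\epsilon)\ell}.
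\]
Choose $\epsilon$ so small that $A/n\to0$. For $|f|\le1$, discarding the
weights above $A$ gives
\[
\E\Big|\frac1n\sum_j\gamma_\beta^jf(X_\beta^j)-\mu_\beta(f)\Big|
\le\sqrt{A/n}+2\,\Q[\gamma_\beta>A]\to0 .
\]
Applying this to $f_N$ and to $f=1$ proves (i).\hfill$\square$

\subsection{Proof of Corollaries \ref{cor:iid} and \ref{cor:imp}}

Let $C_0$ be the space of continuous functions on $[\beta_c,\beta]$ that
vanish at $\beta_c$.

\begin{lem}\label{lem:dense}
Let $\epsilon>0$. The functions $t\mapsto\psi_t(h)$, $0<h<\epsilon$, span a
dense subspace of $C_0$. The functions $\tanh(\beta_ch)$ and $\psi_\beta(h)$
are linearly independent on $(0,\epsilon)$.
\end{lem}

\begin{proof}
For $t>\beta_c$, the function
$\psi_t'(z)=t\tanh t(z+m_t)-t\tanh t(z-m_t)$ is meromorphic. It has simple
poles with residues $\pm1$ at the points
\[
\zeta_{t,j}^\pm=\mp m_t+i\pi(j+\tfrac12)/t,\qquad j\in\mathbb Z .
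\]
They lie off the imaginary axis, which proves the second assertion.

Let $\xi$ be a finite signed measure on $(\beta_c,\beta]$ with
$\int\psi_t(h)\,\xi(dt)=0$ for $0<h<\epsilon$. Since $m_t$ is strictly
increasing, the points $\zeta_{t,j}^\pm$ are all distinct. For each $j$, their
closure is the graph of a continuous function over $[-m_\beta,m_\beta]$. These
graphs are disjoint, and their union is a closed null set with connected
complement. On that complement, $\Psi=\int\psi_t'\,\xi(dt)$ is holomorphic and
vanishes on $(0,\epsilon)$. So $\Psi=0$ almost everywhere in $\mathbb C$. The
functions $\psi_t'$ are locally integrable, uniformly in $t$. Hence, in the
sense of distributions,
\[
0=\bar\partial\Psi=\pi\sum_j\int
\big(\delta_{\zeta_{t,j}^+}-\delta_{\zeta_{t,j}^-}\big)\,\xi(dt).
\]
As the poles are distinct, $\xi=0$. The Hahn--Banach theorem completes the
proof.
\end{proof}

We also use the following observation. Let $0<a_1<\dots<a_p$ and signs
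$\omega_1,\dots,\omega_p$ be given. Choose $a_j'\in(a_j,a_{j+1})$, where
$a_{p+1}=\infty$. Consider a piecewise linear function in $C_0$ that
interpolates the values $0,\omega_1a_1',\dots,\omega_pa_p',1$ in this order.
All $D$ in a neighbourhood $\mathcal O$ of this function satisfy
\begin{equation}\label{eq:pattern}
\max|D|>a_p,\qquad\omega(a_j)=\omega_j\ \ (1\le j\le p),\qquad D(\beta)>0 .
\end{equation}

\emph{Corollary \ref{cor:iid}.} The function $(t,x)\mapsto\log\cosh t(x+h)$
has norm at most $C(1+|h|)$ in the Sobolev space $W^{6,2}$ of the rectangle in
\eqref{eq:R}. This Hilbert space embeds into $C^4$. By the central limit
theorem in Hilbert spaces, $R^N$ converges in law to a centred Gaussian field.
By Skorokhod's representation theorem we may realize the fields $h^{(N)}$ on
one probability space so that \eqref{eq:R} holds almost surely. Theorems
\ref{thm:smc} and \ref{thm:ais} then apply to almost every realization.

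The support of $\lambda$ contains an interval $(0,\epsilon)$. By Lemma
\ref{lem:dense}, the Gaussian vector $(\theta,D(\beta))$ is nondegenerate. Its
correlation $\varrho$ is positive, since both functions are odd and
increasing. Its components have opposite signs with probability
$\frac1\pi\arccos\varrho$. Theorem \ref{thm:smc}(ii) with $a=0$ now proves
(i). For each $a$, the event $\{\kappa>a,\ \theta D(\beta)<0\}$ has positive
probability, and $\kappa$ is finite. So Theorem \ref{thm:ais} proves (iii).

By Lemma \ref{lem:dense}, every nonzero continuous linear functional of $D$
has positive variance. The support of a centred Gaussian measure is a closed
subspace, so $D$ has full support in $C_0$. In particular, $D\in\mathcal O$
with positive probability. For a closed interval $I$, the distribution
function of $\max_I|D|$ is positive and log-concave on $(0,\infty)$, hence
continuous there. Apply this to all $I$ whose endpoints are rational or equal
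to $\beta$. It follows that, almost surely, each $a_j$ is either regular or
larger than $\max|D|$. Theorem \ref{thm:smc} and \eqref{eq:pattern} prove (ii).
\smallskip

\emph{Corollary \ref{cor:imp}.} Part (i) is Theorem \ref{thm:smc}(i). Since
$\psi_t$ is odd, Lemma \ref{lem:dense} shows that the functions
$\sum_j\alpha_j\psi_t(z_j)$ with $\alpha_j>0$ and $|z_j|<\epsilon$ are dense
in $C_0$. Choose one in $\mathcal O$. Multiplying all $\alpha_j$ by a suitable
factor close to $1$ makes the prescribed levels regular. Then (ii) follows
from Theorem \ref{thm:smc}(ii).

For (iii), the second assertion of Lemma \ref{lem:dense} provides two
impurity types with $\theta>0>D(\beta)$. Here $\ell=(\log N)^{4/3}$. Let $c>0$
be smaller than the height of the first excursion of $D$. Every $a\in(0,c]$ is
regular, and $\omega(a)=+$ for all $a\in[0,c]$. Apply Theorem
\ref{thm:smc}(ii) along subsequences on which $k^{-1}\log n$ converges. This
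shows that sequential MCMC fails whenever $n\le e^{ck}$. Theorem
\ref{thm:ais}(i) gives the last assertion for any $C>\kappa$.\hfill$\square$

\end{document}
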